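# Short Unequal Messages Attain the Capacity of Semantic Private Information Retrieval with Colluding Servers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which message lengths allow a linear scheme to attain the capacity of semantic private information retrieval with $K$ messages and $N$ servers, any $T$ of which may collude, where $2\le T<N$. Equal messages are known to require a length exponential in $K$ when the download is fixed. We show that unequal messages do not: the lengths $L_k=N+(N-T)(K-k)$ attain capacity over every field of size at least $N$. For $k\ge2$, no linear capacity-achieving scheme has a shorter $k$th message. This follows from a divisibility condition on the lengths, and we prove that the condition is sufficient for all libraries, over suitable fields, if and only if $T$ divides $N$. In that case we also find the optimal worst-case linear download for all lengths divisible by $T$. The latter result includes $T=1$ with arbitrary lengths.

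## I. Introduction

Private information retrieval (PIR) [1] lets a user download one of $K$ messages, replicated on $N$ servers, while hiding its index. Its capacity was found in [2], and in [3] for the case where any $T$ servers may collude (TPIR). Semantic PIR [4] allows unequal lengths and priors. Nomeir, Aytekin and Ulukus [5] found the capacity of semantic PIR with collusion (Sem-TPIR), using a scheme designed for lengths that are multiples of $N^K$.

The lengths needed to reach capacity have mostly been studied for equal messages. For $T=1$, the optimal worst-case download for every common length is given in [6]. If the download is averaged over the queries, length $N-1$ suffices [7], and a randomized scheme in [4] likewise avoids exponential lengths in the semantic setting. Both schemes are for $T=1$. With collusion, Zhang and Xu [8] showed that the least common length for linear schemes with a fixed download is $d(N/d)^{K-1}$, where $d=\gcd(N,T)$. The field size was reduced in [9]. A lower bound of $N-T$ answer symbols for uniformly decomposable schemes appears in [10].

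In Sem-TPIR the lengths form a vector, so the question becomes: *which length vectors attain capacity?* Cutting the messages into layers of equal length and applying [8] to each layer keeps the shortest message exponentially long. We show that lengths linear in $K$ suffice and that, for linear schemes with $T\ge2$, they are necessary. When $T$ divides $N$, we describe all vectors attainable by linear schemes over suitable fields, by an equality of Kraft type. When $T$ does not divide $N$, we show that the corresponding divisibility condition is no longer sufficient.

## II. Problem Formulation

Let $1\le T<N$ and $K\ge2$. The messages $W_k\in\mathbb F_q^{L_k}$ are independent and uniform, and have positive priors. We call $L_1\ge\dots\ge L_K\ge1$ the *profile*. In a *linear scheme*, the user draws queries $Q_n=(Q_{n,1},\dots,Q_{n,K})$ from a finite set, independently of the messages, and server $n$ returns
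$$A_n=\sum_{k=1}^K Q_{n,k}W_k .$$
The number of rows of $Q_n$ may be random, and the download $D$ is the total number of rows. The desired message $W_\theta$ must be determined by the queries and answers. For every set $\mathcal T$ of $T$ servers, the distribution of $Q_{\mathcal T}$ must not depend on $\theta$. In particular, $\mathbb E[D]$ does not depend on $\theta$.

Put $D_{K+1}=0$ and
$$D_k=L_k+\frac TN D_{k+1},\qquad s_k=\frac{D_k-D_{k+1}}N .$$
The capacity is $\mathbb E[L]/D_1$ [5]. We call a profile *attainable* over $\mathbb F_q$ if a linear scheme for exactly these lengths has $\mathbb E[D]=D_1$. With $L_{K+1}=s_{K+1}=0$, the definitions give
$$L_k=Ns_k+(N-T)\sum_{j>k}s_j,\qquad L_k-L_{k+1}=Ns_k-Ts_{k+1}.\tag{1}$$
Hence every $s_k$ is positive. We call a profile *integral* if $N$ divides $D_2,\dots,D_K$, or equivalently if $s_2,\dots,s_K$ are integers. Throughout, $d=\gcd(N,T)$, $b=N/d$ and $t=T/d$.

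**Remark 1.** Schemes can be superposed. Suppose a profile is a sum of non-increasing vectors, with trailing zeros allowed. Split the messages accordingly and run independent schemes on the pieces, requesting message 1 from any piece in which $W_\theta$ has length zero. The downloads add, and so do the values of $D_1$. A piece consisting of symbols of $W_1$ alone is downloaded directly.

## III. Main Results

**Theorem 1.** *Let $2\le T<N$.*

*(a) Every attainable profile is integral. Consequently $L_k\ge N+(N-T)(K-k)$ for $2\le k\le K$.*

*(b) If $q\ge N$, the profile*
$$L_k=N+(N-T)(K-k),\qquad k\in[K],\tag{2}$$
*is attainable with a fixed download of $K$ symbols per server. More generally, every integral profile with $s_1\ge\dots\ge s_K$ is attainable.*

**Theorem 2.** *Let $1\le T<N$ with $T\mid N$. Let $q>\binom NT$ and $q\equiv1\pmod{N/T}$.*

*(a) Every integral profile is attainable with a fixed download.*

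*(b) If $T$ divides every $L_k$, the least worst-case download of a linear scheme is $T\lceil D_1/T\rceil$.*

**Theorem 3.** *Let $T<N$ with $T\nmid N$. There is an integral profile with $K=4(T+1)N+5$ that is not attainable over any finite field.*

## IV. Corollaries and Discussions

Theorem 1 gives the least possible length of every message but the longest, and one scheme achieves these minima simultaneously. Since $L_1\ge L_2$, the longest message in (2) is within $N-T$ of its minimum. For $N=4$, $T=3$ and $K=100$, the lengths $103,102,\dots,4$ attain capacity, whereas the optimal common length in [8] is $4^{99}$.

**Corollary 1.** *Under the assumptions of Theorem 2, let $T\ge2$. A profile is attainable if and only if the numbers $g_k=(L_k-L_{k+1})/T$, $2\le k\le K$, are integers and*
$$\sum_{k=2}^K g_k\,b^{-(k-1)}\in\mathbb Z .$$
*The componentwise smallest attainable profile is (2) with $L_1$ lowered to $L_2$.*

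*Proof.* By (1), $g_k=bs_k-s_{k+1}$, so the sum equals $s_2$. The condition is therefore equivalent to integrality. Apply Theorems 1(a) and 2(a). ∎

The sum is the Kraft sum of $g_k$ codewords of length $k-1$ over $b$ letters. The shortest equal-length profile corresponds to the balanced code tree. The smallest profile corresponds to the tree with one internal node at each depth.

**Corollary 2.** *Under the assumptions of Theorem 2, every profile admits a worst-case download below $D_1+3T$. For $T=1$, the optimal worst-case number of downloaded $q$-ary symbols, among all schemes, is $\lceil\sum_k L_k/N^{k-1}\rceil$.*

*Proof.* Padding each length to a multiple of $T$ increases $D_1$ by at most $(T-1)b/(b-1)\le2(T-1)$. Then apply Theorem 2(b). For $T=1$, the worst-case download is an integer that is at least $D_1$ by [4]. ∎

For these fields, Corollary 2 extends the formula of [6] to unequal lengths.

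We do not characterize the attainable profiles when $T\nmid N$. Our converses for $T\ge2$ concern linear schemes only.

## V. Achievable Schemes

As in [3], the user privately draws independent uniform invertible matrices $S_k$ of size $L_k$.

### A. The triangular scheme: Theorem 1(b)

Let $G$ be an $N\times T$ generator matrix of an MDS code. Let $H$ be an $(N-T)\times N$ parity-check matrix of this code, and let $J$ satisfy $HJ=I$. For the profile (2), write
$$S_kW_k=(v_k,\,y_{k,k},\,y_{k,k+1},\dots,y_{k,K}),\qquad v_k\in\mathbb F_q^T,\quad y_{k,j}\in\mathbb F_q^{N-T},$$
and set $y_{k,j}=0$ for $j<k$. For $k<j$, draw independent uniform $T\times(N-T)$ matrices $Z_{k,j}$. Put
$$x_k=Gv_k+Jy_{k,\theta},\qquad R_{k,j}=GZ_{k,j}+\mathbb 1\{k=\theta\}J .$$
For each $j\in[K]$, server $n$ returns the $n$th entry of
$$A(j)=x_j+\sum_{k<j}R_{k,j}\,y_{k,j}.$$
The server receives only the coefficients of this entry with respect to the message symbols.

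The matrices $R_{k,j}$ are star-product queries [12]. The additional step is to use the syndrome of $x_k$ to carry exactly the block of $W_k$ that interferes in $A(\theta)$. Indeed,
$$HA(j)=\begin{cases}y_{j,\theta},& j\le\theta,\\ y_{\theta,j},& j>\theta.\end{cases}$$
The user thus knows $y_{\theta,\theta},\dots,y_{\theta,K}$ and all the interference in $A(\theta)$. Cancelling the interference gives $x_\theta$, then $v_\theta$, and hence $W_\theta$. By (1), the profile (2) has $s_k=1$ for all $k$, so the download $NK$ equals $D_1$.

For an integral profile with $s_1\ge\dots\ge s_K$, superpose $s_k-s_{k+1}$ copies of this scheme on messages $1,\dots,k$, for each $k\ge2$. Download the remaining $N(s_1-s_2)$ symbols of $W_1$ directly.

### B. The tree scheme: Theorem 2(a)

Here $b=N/T$. Let $\omega\in\mathbb F_q$ have order $b$. We start from the layout of sums in [2], [6], indexed by words as in [7], and download only selected Fourier coefficients of it.

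**Step 1 (Trees).** A *word of level $j$* is an element of $\mathcal Z_j=\mathbb Z_b^{j-1}$. A *tree* is a family of sets $\mathcal C_j\subseteq\mathcal Z_j$ that is closed under taking prefixes, with $\mathcal C_1=\{\varnothing\}$ and $\mathcal C_2=\{(0)\}$.

An integral profile has $s_{j+1}\le bs_j$ by (1). We can therefore grow $s_2$ trees that together have $s_j$ words of level $j$, for each $j\ge2$. By (1) and Remark 1, with $L_1-L_2$ symbols of $W_1$ downloaded directly, it suffices to treat one tree. So let $K$ be its last nonempty level, and let
$$s_1=\tfrac1b,\qquad s_j=|\mathcal C_j|\ \ (j\ge2),\qquad L_k=T\ell_k,\qquad \ell_k=bs_k+(b-1)\sum_{j>k}s_j .$$
Note that $\ell_1=\ell_2$.

**Step 2 (Sums).** For $z\in\mathcal Z_j$, let $|z|=\sum_i z_i\in\mathbb Z_b$ and $\mathcal S(z)=\{j\}\cup\{i<j:z_i\ne0\}$. Message $k$ will be encoded into an array $u_k$, indexed by the words with $k\in\mathcal S(z)$. For $g\in\mathbb Z_b$ and $c\in\mathcal C_j$, define
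$$Y(z)=\sum_{k\in\mathcal S(z)}u_k(z),\qquad B_g(c)=\sum_{z\in\mathcal Z_j,\ |z|=g}\omega^{c\cdot z}\,Y(z).$$
The symbols $B_g(\varnothing)$ with $g\neq0$ are zero and are omitted. This leaves $1+b\sum_{j\ge2}s_j=D_1/T$ symbols.

**Step 3 (Alignment).** Given $\theta$, partition all words except the zero word of level $\theta$ into the following classes.

- For $j>\theta$: sets of $b$ words of level $j$ that agree outside position $\theta$.
- For $y\in\mathcal Z_i$ with $i<\theta$: the word $y$ together with the words $(y,a,0,\dots,0)\in\mathcal Z_\theta$, $a\ne0$.

On each class, $\mathcal S(z)\setminus\{\theta\}$ is constant and $|z|$ takes each value once. For $k\ne\theta$, let $U_k$ be the space of arrays $u_k$ that are constant on classes. Let $U_\theta$ be the space of all arrays $u_\theta$.

**Lemma 1.** *If $u_k\in U_k$ for all $k$, the symbols $B_g(c)$ linearly determine $\ell_\theta$ fixed, independent linear forms in $u_\theta$.*

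*Proof.* Fix a level $j\ge2$ and a value $g$. The functions $z\mapsto\omega^{c\cdot z}$, $c\in\mathcal C_j$, are linearly independent on $\{|z|=g\}$. This is because $c_1=0$, while $z_2,\dots,z_{j-1}$ range freely on that set.

First take $j>\theta$. For coefficients $\lambda_{g,c}$ with $\sum_g\lambda_{g,c}=0$ for each $c\in\mathcal C_j$, put
$$\varphi(z)=\sum_{c\in\mathcal C_j}\lambda_{|z|,c}\,\omega^{c\cdot z-c_\theta|z|}.$$
The exponent does not depend on $z_\theta$, so $\varphi$ sums to zero on every class. Hence
$$\sum_{g,c}\lambda_{g,c}\,\omega^{-c_\theta g}B_g(c)=\sum_z\varphi(z)Y(z)=\sum_{z:\,z_\theta\ne0}\varphi(z)u_\theta(z).$$
If this form is zero, the zero class sums force $\varphi=0$, and so $\lambda=0$. Level $j$ therefore yields $(b-1)s_j$ independent forms.

Next take $c\in\mathcal C_\theta$. Group the nonzero words of level $\theta$ by the position $i$ and value $a$ of their last nonzero letter. This gives
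$$B_g(c)-\sum_{i<\theta}\sum_{a\ne0}\omega^{c_ia}B_{g-a}(c_1,\dots,c_{i-1})=\sum_{z\in\mathcal Z_\theta,\ |z|=g}\omega^{c\cdot z}u_\theta(z).$$
The left side is available because the tree is closed under prefixes. These are $bs_\theta$ independent forms, that is, one form when $\theta=1$.

Different levels involve disjoint entries of $u_\theta$, so the total is $\ell_\theta$. ∎

**Step 4 (Collusion).** Assign to each server a label $g(n)\in\mathbb Z_b$, using each label $T$ times, and distinct points $\alpha_n\in\mathbb F_q$. Let $\mathcal U_k$ be the space of polynomials $u_k(x)$ of degree less than $T$ with coefficients in $U_k$. Server $n$ returns the symbols $B_{g(n)}(c)$ computed from the arrays $u_k(\alpha_n)$. The download is $D_1$.

The user interpolates each $B_g(c)$ and applies Lemma 1 to each coefficient. This gives $\Lambda u_\theta$ for a surjective linear map $\Lambda:\mathcal U_\theta\to\mathbb F_q^{L_\theta}$.

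**Step 5 (Encoding).** Let $\Phi_{k,\mathcal T}$ map $u_k\in\mathcal U_k$ to its contribution to the answers of $\mathcal T$. Message $k$ occurs only at levels $j\ge k$, and a server returns at most $\ell_k$ symbols from those levels. Hence $\operatorname{rank}\Phi_{k,\mathcal T}\le L_k$.

Choose a linear map $\Gamma_k:\mathbb F_q^{L_k}\to\mathcal U_k$ such that $\Phi_{k,\mathcal T}\Gamma_k$ has the same image as $\Phi_{k,\mathcal T}$ for every $\mathcal T$. For $k=\theta$, require also that $\Lambda\Gamma_\theta$ be invertible. Such a map can be built column by column. To increase every rank that is not yet maximal, the next column must avoid at most $\binom NT+1\le q$ proper subspaces, and these cannot cover $\mathcal U_k$.

Finally, set $u_k=\Gamma_kS_kW_k$. Each server receives only the coefficient matrix of its answer. The user recovers $W_\theta$ from $\Lambda\Gamma_\theta S_\theta W_\theta$.

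### C. Other lengths: achievability in Theorem 2(b)

Let $L_k=T\ell_k$, and let $m_i=|\{k:\ell_k\ge i\}|$ for $1\le i\le\ell_1$. For $0\le h\le\ell_1$, put
$$\Sigma(h)=\sum_{i>h}b^{1-m_i},\qquad \delta(h)=\sum_k b^{1-k}(\ell_k-h)^+=\frac{b(\ell_1-h)-\Sigma(h)}{b-1}.$$
As $h$ decreases, $\Sigma(h)$ accumulates powers of $1/b$ in non-increasing order. Each partial sum is a multiple of the next term, so no integer is skipped. Choose $h$ with $\Sigma(h)=\lfloor\Sigma(0)\rfloor$.

Both $(b-1)\delta(h)$ and $b^{K-1}\delta(h)$ are integers, so $\delta(h)$ is an integer. The recursion $D_{k+1}=b(D_k-L_k)$, applied to the profile $T(\ell_k-h)^+$, shows that this profile is integral. By part (a), it costs $T\delta(h)$.

At most $Th$ symbols of each message remain, and we pad them to $Th$. Star-product queries with an $[e+T,T]$ MDS code retrieve $e\le N-T$ symbols privately with $e+T$ downloads [12]. The remainder therefore costs $T\lceil bh/(b-1)\rceil$. The total is
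$$T\left\lceil\frac{b\ell_1-\lfloor\Sigma(0)\rfloor}{b-1}\right\rceil=T\lceil\delta(0)\rceil=T\lceil D_1/T\rceil .$$

## VI. Illustrative Examples

### A. Example 1

Let $N=4$, $T=3$ and $(L_1,L_2,L_3)=(6,5,4)$. With $H=(1,1,1,1)$, the triangular scheme works over any field. Server $n$ returns
$$x_1(n),\qquad x_2(n)+R_{1,2}(n)y_{1,2},\qquad x_3(n)+R_{1,3}(n)y_{1,3}+R_{2,3}(n)y_{2,3}.$$
Adding the answers of the four servers gives the following symbols.

| $\theta$ | First sum | Second sum | Third sum |
|---|---|---|---|
| 1 | $y_{1,1}$ | $y_{1,2}$ | $y_{1,3}$ |
| 2 | $y_{1,2}$ | $y_{2,2}$ | $y_{2,3}$ |
| 3 | $y_{1,3}$ | $y_{2,3}$ | $y_{3,3}$ |

For $\theta=2$, the first sum cancels the interference on $x_2$, and the third sum supplies the fifth symbol of $W_2$. The download is $12=6+\frac34\cdot5+\frac9{16}\cdot4$.

### B. Example 2

Let $N=4$, $T=2$, $q=7$, and take the profile $(14,14,14,12)$. Then $(s_2,s_3,s_4)=(1,2,3)$. We may use
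$$\mathcal C_2=\{0\},\qquad \mathcal C_3=\{00,01\},\qquad \mathcal C_4=\{000,001,010\}.$$
The two servers with label 0 return seven symbols each, and the other two return six each. The download is $26=14+7+\frac{14}4+\frac{12}8$.

## VII. Privacy Proof

Fix a set $\mathcal T$ of $T$ servers. We use the following fact, as in [3]. If $F$ is a fixed linear map on $\mathbb F_q^{L_k}$, then $FS_k$ is uniform among all linear maps with the same domain and image as $F$.

**Triangular scheme.** The submatrix $G_{\mathcal T}$ is invertible. Hence the matrices $(R_{k,j})_{\mathcal T}$ are independent and uniform for every $\theta$. Apart from these, the part of $Q_{\mathcal T}$ concerning $W_k$ depends only on the coefficient matrix of
$$\big((x_k)_{\mathcal T},\,y_{k,k+1},\dots,y_{k,K}\big).$$
This matrix is $FS_k$, where $F$ has full row rank, again because $G_{\mathcal T}$ is invertible. It is therefore uniform among the full-row-rank matrices of its size. These objects are mutually independent, and $Q_{\mathcal T}$ is a function of them that does not depend on $\theta$.

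**Tree scheme.** The evaluations $u_k(\alpha_n)$, $n\in\mathcal T$, can be prescribed arbitrarily in $U_k$. Each class contains exactly one word with $|z|=g(n)$. So the entries of $u_k(\alpha_n)$ that server $n$ uses are unconstrained, whether or not $k=\theta$. It follows that the image of $\Phi_{k,\mathcal T}$ does not depend on $\theta$.

The part of $Q_{\mathcal T}$ concerning $W_k$ is $\Phi_{k,\mathcal T}\Gamma_kS_k$. It is uniform among the surjections onto that image, independently for different $k$. This proves privacy.

## VIII. Converse Proof

A *$\theta$-query* is a realization of $(Q_1,\dots,Q_N)$ that has positive probability when $W_\theta$ is desired. For a set $\mathcal N$ of servers and a set $\mathcal S$ of messages, let $\rho(\mathcal N,\mathcal S)$ be the rank of $(Q_{n,k})_{n\in\mathcal N,k\in\mathcal S}$. We use two consequences of the model.

**(P)** By privacy, the restriction of any query to at most $T$ servers is also the restriction of a $\theta$-query, for every $\theta$.

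**(D)** By decodability, in a $\theta$-query, $\rho([N],\mathcal S)=L_\theta+\rho([N],\mathcal S\setminus\{\theta\})$ whenever $\theta\in\mathcal S$.

A *rank function* is an integer-valued, monotone, submodular set function that vanishes on the empty set. If the ground set is ordered greedily, by largest increment first, the increments are non-increasing integers.

**Lemma 2.** *Let $f$ be a rank function on $m\ge T$ elements, and let $a\ge0$ and $0\le e<T$ be integers. If $f\le Ta+e$ on all $T$-sets, then the whole set has rank at most $ma+e$.*

*Proof.* In a greedy order, the first $T$ increments sum to at most $Ta+e$. The $T$th increment, and hence each later one, is at most $a$. ∎

### A. Proof of Theorem 1(a)

We examine equality in the capacity converse, as was done for equal lengths in [8], [10], [11]. Write $[k:K]=\{k,\dots,K\}$.

**Lemma 3.** *Suppose $T\ge2$ and $\mathbb E[D]=D_1$. For $2\le k\le K$:*

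*(i) in every query, $\rho(\mathcal N,[k:K])=|\mathcal N|D_k/N$ whenever $|\mathcal N|\le T$;*

*(ii) in every $k$-query, $\rho([N],[k:K])=D_k$;*

*(iii) in every $(k-1)$-query, $\rho([N],[k:K])=TD_k/N$.*

*Proof.* Let $\mathbb E_k$ denote expectation over $k$-queries, and let $\xi_k=\mathbb E_k\,\rho([N],[k:K])$. Let $\bar\rho_k$ be the average of $\rho(\mathcal T,[k:K])$ over all $T$-sets. By (D), privacy and Han's inequality,
$$\xi_{k-1}-L_{k-1}=\mathbb E_{k-1}\,\rho([N],[k:K])\ \ge\ \mathbb E_{k-1}\bar\rho_k=\mathbb E_k\bar\rho_k\ \ge\ \tfrac TN\,\xi_k .$$
Since $\xi_K=L_K$ and $\xi_1\le\mathbb E[D]=D_1$, all these inequalities are equalities, query by query.

Equality in the first means that, in a $(k-1)$-query, every $T$-set has the same rank on $[k:K]$ as the set of all servers.

Equality in the second means that, in a $k$-query, the ranks of the servers on $[k:K]$ are additive. To see this, order the servers at random. The mean rank increments are non-increasing, and since $T<N$, equality forces them all to equal the first. By (P), ranks are additive on every $T$-set in every query.

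In a $(k-1)$-query, the single-server ranks thus have the same sum on all $T$-sets, so they are equal. Since $T\ge2$, (P) shows that in every query all servers have a common rank $\rho_k$ on $[k:K]$. A priori, $\rho_k$ could depend on the query.

In a $k$-query, (D) gives $N\rho_k=L_k+T\rho_{k+1}$, with $\rho_{K+1}=0$. Downward induction on $k$, together with (P), gives $\rho_k=D_k/N$ in every query. Statements (i)–(iii) follow. ∎

By (i), $D_k/N$ is an integer for $k\ge2$. Thus $s_2,\dots,s_K$ are positive integers, and (1) gives the bound in Theorem 1(a). ∎

### B. Converse in Theorem 2(b)

Let $\delta_k=\lceil D_k/T\rceil$, so that $\delta_k=L_k/T+\lceil\delta_{k+1}/b\rceil$. We claim that some $k$-query has rank at least $T\delta_k$ on $[k:K]$. For $k=K$, this is (D).

Suppose the claim holds for $k+1$, and put $a=\lceil\delta_{k+1}/b\rceil-1$. Then $Na+T-1<T\delta_{k+1}$. By Lemma 2, some $T$-set in that query has rank at least $T(a+1)$ on $[k+1:K]$. By (P) and (D), some $k$-query has rank at least $L_k+T(a+1)=T\delta_k$ on $[k:K]$. The case $k=1$ gives the lower bound. ∎

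### C. Proof of Theorem 3

Here $t\ge2$, so $d<T$. Put $h=2(T+1)N+1$, $M=2h+1$ and $K=M+2$. Choose $m\ge1$ with $mt^M\equiv-1\pmod b$, and set
$$L=mNb^{M-1},\qquad L_1=L_2=L+d,\qquad L_3=\dots=L_K=L .$$
By (1), $s_k=mt^{K-k}b^{k-3}$ for $k\ge3$. Writing $\sigma=s_3$, we also have $s_2=(t\sigma+1)/b\in\mathbb Z$. So the profile is integral, and
$$\gamma:=\frac{(N-T)\sigma}N=\sigma-s_2+\frac1b\tag{3}$$
is at distance $1/b$ from the nearest integer.

Suppose a linear scheme attains this profile. We will construct a rank function that stays close to a linear function of slope $\gamma$, which is impossible.

Let $\mathcal M=[3:K]$ and $r_i=D_{K+1-i}/N$ for $0\le i\le M$. Then $Nr_{i+1}=L+Tr_i$ for $i<M$, and $r_M-r_{M-1}=\sigma$. Lemma 3 applies to every ordering of $\mathcal M$, so
$$\rho(\mathcal N,\mathcal S)=|\mathcal N|\,r_{|\mathcal S|}\qquad(\mathcal S\subseteq\mathcal M,\ |\mathcal N|\le T).\tag{4}$$

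For a given query, let $V_{\mathcal S}$ be the column space of $(Q_{n,k})_{n\in[N],k\in\mathcal S}$. Let $\pi_n$ be the projection onto the rows of server $n$, and put $E_{\mathcal S}=\bigoplus_n\pi_nV_{\mathcal S}$.

**Step 1 (Ranks involving message 2).** In every query,
$$\rho(\mathcal N,\mathcal S\cup\{2\})\le|\mathcal N|\,r_{|\mathcal S|+1}+d\qquad(\mathcal S\subsetneq\mathcal M,\ |\mathcal N|\ge T).\tag{5}$$
We use downward induction on $|\mathcal S|$. By Lemma 2, it suffices to treat $|\mathcal N|=T$. By (P), we may take an $i$-query with $i\in\mathcal M\setminus\mathcal S$. By (D), the left side is then at most $\rho([N],\mathcal S\cup\{i,2\})-L$.

If $|\mathcal S|=M-1$, Lemma 3(i) bounds this by $D_2-L=Tr_M+d$. Otherwise, induction bounds it by $Nr_{|\mathcal S|+2}+d-L=Tr_{|\mathcal S|+1}+d$.

**Step 2 (Near additivity).** For $i\in\mathcal M$, let $\psi_{n,i}(v)$ be $\pi_nv$ taken modulo $\pi_nV_{\mathcal M\setminus\{i\}}$. Let $f(\mathcal N,\mathcal I)$ be the rank on $V_2$ of the joint map $(\psi_{n,i})_{n\in\mathcal N,\,i\in\mathcal I}$. It is a rank function in each argument, and it depends only on $Q_{\mathcal N}$.

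In a 2-query, $\dim V_2=Nr_1+d$. By (5) with $\mathcal S=\varnothing$, any $N-1$ servers have rank at most $(N-1)r_1+d$ on message 2. So the vectors of $V_2$ supported on any one server form a space of dimension at least $r_1$. The direct sum of these $N$ spaces has codimension at most $d$ in $V_2$.

On this subspace, the ranks of the maps $\psi$ are additive over servers. Restricting to it lowers each $f(n,\mathcal I)$ by at most $d$. Hence
$$0\le\sum_{n\in\mathcal N}f(n,\mathcal I)-f(\mathcal N,\mathcal I)\le|\mathcal N|\,d .\tag{6}$$
By (P), the bound (6) holds in every query when $|\mathcal N|=T$.

**Step 3 (The total rank).** We show that, in a 2-query,
$$f([N],\mathcal I)=N\big(s_2+\gamma|\mathcal I|\big)\qquad(\varnothing\ne\mathcal I\subseteq\mathcal M).\tag{7}$$
By (D) and Lemma 3, $V_2\oplus V_{\mathcal M}=E_{\mathcal M\cup\{2\}}$. Thus $V'=V_2\cap E_{\mathcal M}$ has codimension $Ns_2$ in $V_2$, and $V'\oplus V_{\mathcal M}=E_{\mathcal M}$. Consider the natural map
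$$\Psi_{\mathcal I}:E_{\mathcal M}\to\bigoplus_{i\in\mathcal I}E_{\mathcal M}/E_{\mathcal M\setminus\{i\}} .$$
The kernel of the joint map defining $f([N],\mathcal I)$ lies in $V'$. Therefore $f([N],\mathcal I)=Ns_2+\dim\Psi_{\mathcal I}(V')$.

For a lower bound, note that $\Psi_{\mathcal I}$ is surjective, because $E_{\{i\}}$ maps onto the $i$th summand and to zero in the others. Each summand has dimension $N\sigma$. Also, $\dim V_{\mathcal M}=Tr_M$ by Lemma 3(iii), and $\dim V_{\mathcal M\setminus\{i\}}\ge Tr_{M-1}$ by (4). So the image of $V_{\mathcal M}$ in each summand has dimension at most $T\sigma$. Hence $\dim\Psi_{\mathcal I}(V')\ge|\mathcal I|(N-T)\sigma$.

For an upper bound, (4) and (5) give
$$f(\mathcal T,\{i\})=\rho\big(\mathcal T,(\mathcal M\setminus\{i\})\cup\{2\}\big)-Tr_{M-1}\le T\sigma+d .$$
By Lemma 2, $f([N],\{i\})\le N\sigma+d$. Since $Ns_2=T\sigma+d$, we get $\dim\Psi_{\{i\}}(V')\le(N-T)\sigma$. Summing over $i\in\mathcal I$ proves (7).

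**Step 4 (All servers are nearly alike).** In a 1-query, Lemma 3 shows that projection onto any $T$-set $\mathcal T$ is injective on $V_{\mathcal M\cup\{2\}}$. By (4), it maps $V_{\mathcal M\setminus\{i\}}$ onto $\bigoplus_{n\in\mathcal T}\pi_nV_{\mathcal M\setminus\{i\}}$. The kernel of the map defining $f(\mathcal T,\mathcal I)$ is therefore
$$V_2\cap\bigcap_{i\in\mathcal I}V_{\mathcal M\setminus\{i\}},$$
which does not depend on $\mathcal T$. Applying (6) to two $T$-sets that differ by exchanging $n$ and $n'$ gives
$$|f(n,\mathcal I)-f(n',\mathcal I)|\le Td .\tag{8}$$
This statement concerns only two servers. By (P), it also holds in 2-queries.

**Step 5 (Contradiction).** Fix a 2-query and put $\kappa=(T+1)d$. Combining (6), (7) and (8), we obtain for server 1
$$\big|f(1,\mathcal I)-s_2-\gamma|\mathcal I|\big|\le\kappa\qquad(\varnothing\ne\mathcal I\subseteq\mathcal M).$$
Order $\mathcal M$ greedily for $f(1,\cdot)$, with integer increments $\Delta_1\ge\dots\ge\Delta_{2h+1}$. Then
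$$h\gamma-2\kappa\le\sum_{j=h+2}^{2h+1}\Delta_j\le h\Delta_{h+1}\le\sum_{j=2}^{h+1}\Delta_j\le h\gamma+2\kappa .$$
Thus $|\Delta_{h+1}-\gamma|\le2\kappa/h<1/b$. Since $\Delta_{h+1}$ is an integer, this contradicts (3). ∎

## References

[1] B. Chor, O. Goldreich, E. Kushilevitz, and M. Sudan, "Private information retrieval," *J. ACM*, 1998.

[2] H. Sun and S. A. Jafar, "The capacity of private information retrieval," *IEEE Trans. Inf. Theory*, 2017.

[3] H. Sun and S. A. Jafar, "The capacity of robust private information retrieval with colluding databases," arXiv:1605.00635.

[4] S. Vithana, K. Banawan, and S. Ulukus, "Semantic private information retrieval," arXiv:2003.13667.

[5] M. Nomeir, A. Aytekin, and S. Ulukus, "The capacity of semantic private information retrieval with colluding servers," arXiv:2507.15818.

[6] H. Sun and S. A. Jafar, "Optimal download cost of private information retrieval for arbitrary message length," arXiv:1610.03048.

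[7] C. Tian, H. Sun, and J. Chen, "Capacity-achieving private information retrieval codes with optimal message size and upload cost," *IEEE Trans. Inf. Theory*, 2019.

[8] Z. Zhang and J. Xu, "Capacity-achieving PIR schemes with optimal sub-packetization," arXiv:1710.11370.

[9] J. Xu and Z. Zhang, "Building capacity-achieving PIR schemes with optimal sub-packetization over small fields," arXiv:1801.02324.

[10] G. S. Dornadula, M. Pant, G. R. Kurri, and P. Krishnan, "On the optimal message size in PIR under arbitrary collusion patterns," arXiv:2601.18440.

[11] A. Miki, Y. Morishita, and T. Matsushima, "Necessary and sufficient conditions for capacity-achieving private information retrieval with non-colluding and colluding servers," arXiv:2404.13624.

[12] R. Freij-Hollanti, O. Gnilke, C. Hollanti, and D. Karpuk, "Private information retrieval from coded databases with colluding servers," arXiv:1611.02062.
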